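# The Bit Cost of Superlinear Convergence over Tree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many bits the nodes of a tree network must exchange in order to optimize with a prescribed order of convergence. The nodes communicate in backward and forward sweeps, neighbors share at most $n$ variables, and the objectives are analytic near a regular minimizer. We show that order $\rho>1$ per sweep has a worst-case cost of exactly $\sum_{0\le d<\rho}\binom{n+d}{d+1}(1-d/\rho)$ bits on the busiest link per binary digit of accuracy. Quadratic convergence thus costs $n+n(n+1)/4$ bits per digit. We also show that $t$ digits in a fixed number $K$ of sweeps cost $\Theta(t^{1/(1-\kappa^K)})$ bits, where $\kappa=n/(n+1)$. Both bounds are attained by a quantized multi-sweep method for non-convex problems. The lower bounds hold for arbitrary randomized sweep protocols with unlimited local computation.

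## 1 Introduction

Optimization problems over trees can be solved by sending value functions from the leaves to a root. The multi-sweep method of Jiang, Kouzoupis, Yin, Diehl, and Houska [1] replaces these functions by local models, which are refined over repeated sweeps; see [2] for related methods on other graphs. With second order models it converges quadratically, and each message contains $\mathbf O(n^2)$ numbers if neighbors share $n$ variables. However, the framework of [1] admits any model that can be transmitted conveniently, and it leaves open which format is the cheapest.

Several constructions suggest that much less than a Hessian might suffice. Tsitsiklis and Luo [3] obtain linear convergence by sending quantized increments of gradients, and a quantized Newton method is analyzed in [4]. Methods that learn Hessians from compressed updates converge superlinearly [5–7], in some cases with $\mathbf O(n)$ numbers per message. Quadratic convergence is possible with such messages if the Hessian at the solution is supplied in advance [5].

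Existing lower bounds concern other regimes. Computing $t$ binary digits of a minimizer requires $\Omega(nt)$ bits, regardless of the number of rounds [3,8]. Bounds that are quadratic in the dimension are known for a single round [9] and for the exact solution of linear systems [10]. None of these results distinguishes a linearly convergent iteration from a quadratically convergent one.

This paper therefore asks how many bits an order of convergence costs. For order $\rho$, the answer is

$$
\beta_n(\rho)=\sum_{d=0}^{\lceil\rho\rceil-1}\binom{n+d}{d+1}\Big(1-\frac d\rho\Big) \tag{1}
$$

bits per digit. In particular, no encoding, memory, or local computation removes the factor $n^2$ from the cost of quadratic convergence. We also determine the cost of a fixed number of sweeps. For one sweep, as in dynamic programming, $t$ digits cost $\Theta(t^{n+1})$ bits, in agreement with the metric entropy of analytic functions [11]. With further sweeps, the exponent tends to one geometrically.

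Section 2 defines the communication model. Section 3 constructs an optimal method, which combines the Taylor models of [1] with incremental coding as in [3]. The main contribution is the matching lower bound in Section 4. It rests on an inequality that limits how much better the receiver of a message can know the minimizer than its sender. Its proof borrows Gressman's idea [12] of combining Kakeya–Brascamp–Lieb inequalities with invariant polynomials, as well as the passage from Brascamp–Lieb inequalities to entropy [13]. Section 5 discusses the consequences for message lengths.

### Notation and Preliminaries

Logarithms have base two, and $\mathbb B(c,r)$ is a complex Euclidean ball. We write $h$ for differential entropy. For a random vector $Z\in[-1,1]^n$, the quantity

$$
s(Z\mid Y)=n-h(Z\mid Y)\ge0
$$

measures how much an observer of $Y$ knows about $Z$.

Let $J=(J_1,\dots,J_M)$ be a tuple of surjective real $n\times D$ matrices, and assume that $\theta=D/(nM)\le1$. The Brascamp–Lieb constant $\mathrm{BL}(J)$ is the supremum of $\int_{\mathbb R^D}\prod_jf_j(J_ja)^\theta\,\mathrm da$ over probability densities $f_j$ on $\mathbb R^n$. Lieb's theorem [14] states that

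$$
\mathrm{BL}(J)^{-2}=\inf_{A_1,\dots,A_M\succ0}\frac{\det\big(\theta\sum_jJ_j^\top A_jJ_j\big)}{\prod_j(\det A_j)^\theta}. \tag{2}
$$

We use two further published results. The first is the case of flat fibers in Duncan's algebraic Brascamp–Lieb inequality [15], which builds on [16,17].

**Theorem 1.1 ([15]).** *Let $Z^1,\dots,Z^M$ be smooth submersions from an open cube in $\mathbb R^D$ to $\mathbb R^n$, whose fibers are intersections of the cube with affine subspaces. Then all probability densities $f_j$ satisfy*

$$
\int\frac{\prod_jf_j(Z^j(a))^\theta}{\mathrm{BL}(\mathrm dZ^1(a),\dots,\mathrm dZ^M(a))}\,\mathrm da\le C(D,n,M).
$$

The second is King's semistability criterion for a quiver with one source and $M$ sinks.

**Theorem 1.2 ([18]).** *Suppose that a tuple $J^0$ of $n\times D$ matrices satisfies*

$$
nM\dim U\le D\sum_{j=1}^M\dim J_j^0U\qquad\text{for all subspaces }U\subseteq\mathbb C^D. \tag{3}
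$$

*Then there are an integer $\omega\ge1$ and a polynomial $\Phi$ with $\Phi(J^0)\ne0$ such that, for all tuples $J$ and all invertible matrices $g,g_j$,*

$$
\Phi(g_1J_1g,\dots,g_MJ_Mg)=(\det g)^{\omega nM}\prod_j(\det g_j)^{\omega D}\;\Phi(J). \tag{4}
$$

## 2 Optimization by sweep protocols

This section introduces the problem class and the cost of a protocol.

### 2.1 Tree-structured optimization problems

Consider a tree with nodes $1,\dots,N$ and root $1$. Node $i$ has the set of children $\mathcal C_i$ and, if $i\ne1$, the parent $\pi_i$. A leaf is a node without children. As in [1], the problem is

$$
\min_x\ \sum_{i=1}^NF_i(x_i)\quad\text{s.t.}\quad S_{i,j}x_i=S_{j,i}x_j\quad\text{for all } i\text{ and }j\in\mathcal C_i. \tag{5}
$$

We assume that each $S_{i,\pi_i}$ has full row rank and at most $n$ rows. If all coupling matrices equal the $n\times n$ identity, we call (5) a *consensus problem*.

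Fix reference objectives $\bar F_i$ and a regular minimizer $\bar x$, that is, a KKT point that satisfies the second order sufficient condition. We assume that $\bar F_i$ is real analytic near $\bar x_i$. After rescaling, it is bounded and holomorphic on $\mathbb B(\bar x_i,1)$. The class $\mathcal F$ consists of all tuples $F$ of such functions with

$$
|F_i-\bar F_i|\le\eta\quad\text{on }\mathbb B(\bar x_i,1).
$$

Here, $\eta>0$ is any sufficiently small number, with a threshold that depends on the reference problem only. Each $F\in\mathcal F$ then has a unique KKT point $x^\star$ in a fixed neighborhood of $\bar x$. It is a regular minimizer, and $\|x^\star-\bar x\|=\mathbf O(\eta)$. All constants below are uniform over $\mathcal F$.

### 2.2 Dynamic programming

For $i\ne1$, restrict (5) to the subtree rooted at $i$ and add the constraint $S_{i,\pi_i}x_i=p$. The rank assumption makes the constraints linearly independent. At $p_i^\star=S_{i,\pi_i}x_i^\star$, the restriction of $x^\star$ is a regular minimizer, because feasible directions extend by zero to feasible directions of (5).

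The local value function $V_i$ is therefore bounded and holomorphic on a ball of fixed radius around $p_i^\star$. It satisfies

$$
V_i(p)=\min_{x}\ F_i(x)+\sum_{j\in\mathcal C_i}V_j(S_{i,j}x)\quad\text{s.t.}\quad S_{i,\pi_i}x=p, \tag{6}
$$

where minima are local and are continued to complex $p$ through the KKT equations. At the root, the constraint and $p$ are omitted. Problem (6) is regular, too, since its reduced Hessian arises from that of the subtree by minimizing over the descendants.

### 2.3 Communication cost

**Definition 2.1.** In every sweep of a *sweep protocol*, each node $i\ne1$ first sends one message to its parent, after hearing from all its children. The root then announces an estimate of $x_1^\star$. Finally, each node sends one message to each child, after hearing from its parent if it has one.

Messages are words of binary prefix-free codes that are agreed in advance. The messages and estimates of node $i$ may be arbitrary measurable functions of $F_i$, of all messages it has received, and of a shared random seed. The protocol may depend on $\mathcal F$.

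Let $B_k$ be the worst-case number of bits that the busiest directed link carries during the first $k$ sweeps. Let $y_1^k$ be the $k$-th estimate of the root.

**Definition 2.2.** A protocol *delivers $t_k>0$ digits* in $k$ sweeps if $\mathbb E\|y_1^k-x_1^\star\|\le2^{-t_k}$ for all $F\in\mathcal F$. The associated *order* and *price* are

$$
\limsup_{k\to\infty}\,t_k^{1/k}\qquad\text{and}\qquad\limsup_{k\to\infty}\,B_k/t_k .
$$

Every finite-precision implementation of [1, Algorithm 1] is a sweep protocol, whichever models it uses.

## 3 Quantized multi-sweep method

Each node stores an estimate $y_i$ of $x_i^\star$. Each node $i\ne1$ also shares an expansion point $c_i$ with its parent. Initially, $y_i=\bar x_i$ and $c_i=S_{i,\pi_i}\bar x_i$. Given polynomial models $W_j$ from its children, node $i$ considers

$$
\Omega_i(p)=\min_{x}\ F_i(x)+\sum_{j\in\mathcal C_i}W_j(S_{i,j}x)\quad\text{s.t.}\quad S_{i,\pi_i}x=p, \tag{7}
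$$

always selecting the KKT point whose primal part is closest to $y_i$. In Algorithm 1, $R$ bounds the current error, $\delta$ sets the new accuracy, and $\Lambda$ is a large constant.

> **Algorithm 1: One quantized sweep with parameters $(R,\delta,q)$**
>
> 1. *Backward mode, $i\ne1$.* Wait for the models of all children. Compute the Taylor coefficients of $\Omega_i$ for the monomials $(p-c_i)^\alpha$ with $1\le|\alpha|\le q$. Round each to the nearest multiple of $\delta(\Lambda R)^{1-|\alpha|}$, and send the resulting polynomial $W_i$ to the parent.
> 2. *Root.* Update $y_1$ by solving (7).
> 3. *Forward mode.* If $i\ne1$, wait for the new $c_i$ and update $y_i$ by solving (7) at $p=c_i$. For each child $j$, round the entries of $S_{i,j}y_i$ to the nearest multiples of $\delta$ and send the result as the new $c_j$.

### 3.1 Convergence

The following perturbation result is proved in Appendix A.

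**Lemma 3.1.** *There is a constant $L\ge1$ with the following property. Let $r\le L^{-2}$, $\delta'\le r/L$, and $\|y_i-x_i^\star\|\le r$. Assume that $\|\nabla W_j-\nabla V_j\|\le\delta'$ on $\mathbb B(p_j^\star,Lr)$ for all $j\in\mathcal C_i$. Then the selected solution $x(p)$ of (7) is unique and holomorphic on $\mathbb B(p_i^\star,r)$, is real for real $p$, and satisfies*

$$
\|x(p)-x_i^\star\|\le L(\|p-p_i^\star\|+\delta'),\qquad\|\nabla\Omega_i(p)-\nabla V_i(p)\|\le L\delta'.
$$

*At the root, the conclusion is $\|x-x_1^\star\|\le L\delta'$.*

**Lemma 3.2.** *The constant $\Lambda\ge1$ can be chosen, depending only on the reference problem, such that the following holds. Let $R\le1/\Lambda$ and $(\Lambda R)^q\le\delta\le R/\Lambda$. If all errors $\|y_i-x_i^\star\|$ and $\|c_i-p_i^\star\|$ are at most $R$ before the sweep, then they are at most $\Lambda\delta$ after it, and*

$$
\|\nabla W_i-\nabla V_i\|\le\Lambda\delta\quad\text{on }\mathbb B(p_i^\star,2R). \tag{8}
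$$

*Proof.* Set $r_i=(5L)^{\operatorname{depth}(i)}R$. We show by induction from the leaves that $\|\nabla W_i-\nabla V_i\|\le C_i\delta$ on $\mathbb B(p_i^\star,r_i)$, where $C_i$ is independent of $\Lambda,R,\delta$, and $q$.

For large $\Lambda$, Lemma 3.1 applies with $r=5r_i$ and $\delta'=\delta\max_{j\in\mathcal C_i}C_j$, or $\delta'=\delta$ at a leaf. Thus $\|\nabla\Omega_i-\nabla V_i\|\le L\delta'$ on $\mathbb B(c_i,4r_i)$. Let $\mathcal T$ denote Taylor truncation at $c_i$ after degree $q-1$. On the ball $\mathbb B(c_i,2r_i)\supseteq\mathbb B(p_i^\star,r_i)$, Cauchy's estimates give

$$
\|\mathcal T(\nabla\Omega_i-\nabla V_i)\|\le2L\delta',\qquad\|\mathcal T\nabla V_i-\nabla V_i\|\le(Cr_i)^q\le(\Lambda R)^q\le\delta.
$$

There are at most $n^{d+1}$ monomials of degree $d+1$. Hence, on the same ball and for large $\Lambda$, rounding changes the gradient by at most

$$
\delta\sum_{d\ge0}n^{d+1}(d+1)\Big(\frac{2r_i}{\Lambda R}\Big)^d\le4n\delta .
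$$

Adding the three bounds completes the induction.

By Lemma 3.1, the new error at the root is $\mathbf O(\delta)$. In forward mode, each edge multiplies the error by at most a constant and adds $\mathbf O(\delta)$. None of these constants depends on $\Lambda$, so that both claims hold for large $\Lambda$. ∎

### 3.2 Encoding the messages

Recall that $\kappa=n/(n+1)$.

**Theorem 3.1.** *Deterministic protocols based on Algorithm 1 achieve the following, with the stated accuracy at every node.*

1. *For every $\rho>1$, they deliver $t_k=\rho^k$ digits, while each message of sweep $k$ has at most $\beta_n(\rho)(\rho^k-\rho^{k-1})+\mathbf O(1)$ bits. Their price is thus at most $\beta_n(\rho)$.*
2. *For every fixed $K$ and all $t\ge1$, they deliver $t$ digits in $K$ sweeps with $B_K=\mathbf O(t^{1/(1-\kappa^K)})$.*

*Proof.* Given $1=t_0\le t_1\le\dots$, set $R_k=\Lambda^{-3}2^{-t_k}$. For small $\eta$, the initial errors are at most $R_0$. In sweep $k$, use

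$$
R=R_{k-1},\qquad\delta=R_k/\Lambda,\qquad q=\max\{2,\lceil t_k/t_{k-1}\rceil\}.
$$

Then $(\Lambda R)^q\le\Lambda^{-4}2^{-t_k}=\delta$. By Lemma 3.2, all errors after sweep $k$ are at most $R_k$.

Every transmitted quantity is an integer multiple of a known step. If the receiver can predict this integer within $\pm m$, where $m\ge1$, it suffices to send its residue modulo $2\lceil m\rceil+1$. This takes $\log m+\mathbf O(1)$ bits. The old expansion point predicts the new one within $2R_{k-1}$. Forward messages therefore need at most $n(t_k-t_{k-1})+\mathbf O(1)$ bits, which is within both claimed bounds.

Let $W_i^k$ be the model of sweep $k$, and let $c$ be its expansion point. By (8) and Cauchy's estimates on $\mathbb B(c,R_{k-1})$, the coefficients of degree $d+1$ of $W_i^k-V_i$ at $c$ are bounded by

$$
R_k\,(\sqrt n/R_{k-1})^d. \tag{9}
$$

Those of $V_i$ are bounded by $C^{d+1}$. Even without prediction, each of the $\mathbf O(q^n)$ coefficients thus needs only $\mathbf O(t_k+q)=\mathbf O(t_k)$ bits. The choice $t_k=t^{(1-\kappa^k)/(1-\kappa^K)}$ gives messages of length

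$$
\mathbf O\big(t_k^{n+1}/t_{k-1}^n\big)=\mathbf O\big(t^{1/(1-\kappa^K)}\big),
$$

which proves the second statement.

For the first statement, set $t_k=\rho^k$, so that $q=\lceil\rho\rceil$. For $k\ge2$, the parent predicts $W_i^k$ by re-expanding $W_i^{k-1}$ at $c$. Since $\mathbb B(c,R_{k-2})\subseteq\mathbb B(p_i^\star,2R_{k-2})$, the coefficients of $W_i^{k-1}-V_i$ at $c$ satisfy (9) with $k-1$ in place of $k$. Measured in rounding steps, the prediction error in degree $d+1$ is

$$
\mathbf O\Big(1+\frac{R_{k-1}}{R_k}\Big(\frac{R_{k-1}}{R_{k-2}}\Big)^d\Big)=\mathbf O\Big(2^{(1-d/\rho)(\rho^k-\rho^{k-1})}\Big).
$$

There are at most $\binom{n+d}{d+1}$ coefficients of this degree. Summing their code lengths over $d\le q-1$ proves the claim. ∎

## 4 Lower bounds for arbitrary protocols

Throughout this section, (5) is a consensus problem and the tree has two distinct leaves $u$ and $v$. The reference objectives are arbitrary. We translate the variables such that $\bar x_i=0$.

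### 4.1 A random instance

Let $a=(a_\alpha)$ and $b=(b_\alpha)$, with $\alpha\in\mathbb N^n\setminus\{0\}$, have independent entries that are uniform on $(-\frac12,\frac12)$. Define

$$
P_a(z)=\sum_{\alpha\ne0}w_\alpha a_\alpha z^\alpha,\qquad w_\alpha=\eta\,(2n)^{-|\alpha|}.
$$

Set $F_u=\bar F_u+P_a$, $F_v=\bar F_v+P_b$, and $F_i=\bar F_i$ at all other nodes. This instance belongs to $\mathcal F$. Within a fixed neighborhood of the origin, its minimizer $Z=Z(a,b)\in[-1,1]^n$ is characterized by

$$
\sum_i\nabla\bar F_i(Z)+\nabla P_a(Z)+\nabla P_b(Z)=0. \tag{10}
$$

Let $I$ be a finite set of nonzero multi-indices that contains those of degree one. Let $J(z)$ be the matrix with columns $\nabla z^\alpha$, $\alpha\in I$. Differentiating (10) yields

$$
\frac{\partial Z}{\partial a_I}=-H^{-1}J(Z)\operatorname{diag}(w_\alpha), \tag{11}
$$

where the Hessian $H$ of the total objective and its inverse are uniformly bounded. Since (10) is affine in $a$, the map $a_I\mapsto Z$ is a submersion with flat fibers.

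If $I$ contains only the indices of degree one, this map is injective and its Jacobian determinant is bounded away from zero. Hence $Z$ has a uniformly bounded density given $b$, and likewise given $a$.

### 4.2 An information inequality

Fix a protocol with finite $B_k$ and, for the moment, its seed. Let $\Pi_k$ be the list of messages sent by $u$ and $v$ during the first $k$ sweeps. It determines everything that the other nodes send or announce during these sweeps. The $k$-th messages of $u$ and $v$ are functions of $(a,\Pi_{k-1})$ and $(b,\Pi_{k-1})$, respectively. Define

$$
s_k=\tfrac12\big[s(Z\mid a,\Pi_k)+s(Z\mid b,\Pi_k)\big],
$$

averaged over the seed. Then

$$
s_0\le C\qquad\text{and}\qquad s_k\ge nt_k-C. \tag{12}
$$

The first bound follows from the bounded densities. The second follows by applying the maximum entropy bound $h(X)\le n\log\mathbb E\|X\|+C$ to $X=Z-y_1^k$.

To bound $s_k$ in terms of $s_{k-1}$, we first show that a polynomial cannot be very small at random points of large entropy.

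**Lemma 4.1.** *Let $Q$ be a nonzero complex polynomial in $M$ points of $\mathbb R^n$. Then $Q$ has a term, with coefficient $\gamma\ne0$ and total degree $e_l$ in the $l$-th coordinates of the points, such that the following holds. If $X^1,\dots,X^M$ are independent copies of a vector $X\in[-1,1]^n$ with bounded density, then, for every $\mu>1$,*

$$
\mathbb E\log\frac1{|Q(X^1,\dots,X^M)|}\le\log\frac1{|\gamma|}+\sum_{l=1}^ne_l\,(\mu\sigma_l+C_\mu).
$$

*Here, $C_\mu=\mu\log\frac\mu{\mu-1}$, and the numbers $\sigma_l=1-h(X_l\mid X_1,\dots,X_{l-1})$ are nonnegative with sum $s(X)$.*

*Proof.* For every $\zeta\in\mathbb C$, we have $\int_{-1}^1|\xi-\zeta|^{-1/\mu}\mathrm d\xi\le2\mu/(\mu-1)$. Gibbs' inequality, with the normalized integrand as reference density, gives

$$
\mathbb E\log\frac1{|\xi-\zeta|}\le\mu\,(1-h(\xi))+C_\mu \tag{13}
$$

for every random $\xi\in[-1,1]$ with a density.

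Order the $nM$ scalar variables point by point. As a polynomial in the last variable, $Q$ is the product of its leading coefficient and of monic linear factors. The leading coefficient is a nonzero polynomial in the other variables and is thus almost surely nonzero. Condition on these variables and apply (13) to each linear factor. Then repeat the argument for the leading coefficient. The process ends at the coefficient $\gamma$ of the lexicographically leading term. Because the points are independent, the conditional entropies that occur are $1-\sigma_l$. ∎

The idea of the next lemma is to test one objective of $u$ against several independent objectives of $v$. If the messages locate all the resulting minimizers, they must reveal many digits of $a$.

**Lemma 4.2.** *Let $\theta,\nu>0$, let $Q,\gamma,e_l$ be as in Lemma 4.1, and set $e=\max_le_l$. Suppose that, for all $b^1,\dots,b^M$ and all values of the entries of $a$ outside $I$, the points $Z^j=Z(a,b^j)$ satisfy*

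$$
\int\prod_{j=1}^Mf_j(Z^j)^\theta\;|Q(Z^1,\dots,Z^M)|^\nu\,\mathrm da_I\le C_* \tag{14}
$$

*for all probability densities $f_j$. Then, for every $k\ge1$ and $\mu>1$,*

$$
B_k\ge\theta M(s_k-n)-\nu e\,(\mu s_{k-1}+nC_\mu)+\nu\log|\gamma|-\log C_*.
$$

*Proof.* Fix the seed, and let $T$ consist of $\Pi_{k-1}$ and the $k$-th message of $u$. Each leaf can compute its own next message, so that

$$
s(Z\mid a,T)=s(Z\mid a,\Pi_{k-1}),\qquad s(Z\mid b,T)=s(Z\mid b,\Pi_k). \tag{15}
$$

The inputs that produce a given value of $T$ form a product set $\mathcal A_T\times\mathcal B_T$. For fixed $b$, the sets $\mathcal A_T$ that occur partition the range of $a$ into at most $2^{B_k}$ parts. Consequently,

$$
\mathbb E\log\big(1/\mathbb P(\mathcal A_T)\big)\le B_k. \tag{16}
$$

Now condition on one product set $\mathcal A\times\mathcal B$ of positive probability. Draw $a\in\mathcal A$ and $b^1,\dots,b^M\in\mathcal B$ independently from the conditional distributions. Let $Y$ consist of all $b^j$ and of the entries of $a$ outside $I$.

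Given $Y$, the vector $a_I$ is uniform on a section of $\mathcal A$, whose volume we denote by $\phi(Y)$. Since $\mathbb E[1/\phi(Y)]\le1/\mathbb P(\mathcal A)$, Jensen's inequality gives

$$
\mathbb E\log\phi(Y)\ge\log\mathbb P(\mathcal A).
$$

Let $f_j$ be the conditional density of $Z^j$ given $Y$. Then (14) implies

$$
\mathbb E\Big[\phi(Y)\prod_jf_j(Z^j)^\theta\,|Q|^\nu\Big]\le C_*.
$$

Apply Jensen's inequality again, and use $h(Z^j\mid Y)\le h(Z^j\mid b^j)=n-s(Z\mid b)$. This yields

$$
\log\frac1{\mathbb P(\mathcal A)}\ge\theta M\big(s(Z\mid b)-n\big)+\nu\,\mathbb E\log|Q|-\log C_*. \tag{17}
$$

Given $a$, the points $Z^j$ are independent and identically distributed with bounded density. Lemma 4.1 therefore gives

$$
\mathbb E\log|Q|\ge\log|\gamma|-e\big(\mu\,s(Z\mid a)+nC_\mu\big).
$$

Insert this into (17), average over $T$, and use (15) and (16). Because (10) is symmetric in $a$ and $b$, the same bound holds with the two leaves exchanged. Averaging over both bounds and over the seed proves the lemma. ∎

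### 4.3 Construction of the test polynomials

We construct two polynomials that satisfy (14). The first gives sharp coefficients.

**Lemma 4.3.** *For $q\ge2$, let $I=\{\alpha:1\le|\alpha|\le q\}$, $D=|I|$, and $\Gamma=\sum_{\alpha\in I}(|\alpha|-1)$. For every $\mu>1$, there is a constant $C$ such that*

$$
nB_k\ge Ds_k-\mu\Gamma s_{k-1}-C\qquad\text{for all }k\ge1. \tag{18}
$$

*Proof.* **Step 1: A rank bound.** Identify $\mathbb C^D$ with the polynomials of degree at most $q$ without constant term. Let $U$ be a nonzero proper subspace, and set $r=\max_z\dim J(z)U\ge1$. We claim that

$$
n\dim U\le Dr-1. \tag{19}
$$

Choose a basis of $U$ whose elements have distinct leading monomials in a fixed monomial order. Among them, choose a maximal family $\psi_1,\dots,\psi_m$ with linearly independent leading exponents $\alpha^1,\dots,\alpha^m$. Select coordinates $l_1,\dots,l_m$ with $\det(\alpha^i_{l_j})\ne0$.

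In the polynomial $\det(z_{l_j}\partial_{l_j}\psi_i)$, the coefficient of $z^{\alpha^1+\dots+\alpha^m}$ is a nonzero multiple of this determinant. Hence $m\le r$. Moreover, the projection onto the selected coordinates is injective on the span of all leading exponents. It maps these exponents to distinct nonzero vectors in $\mathbb N^m$ of sum at most $q$, so that

$$
\dim U\le\binom{r+q}q-1.
$$

The quotient $\big(\binom{r+q}q-1\big)/r$ is a nonconstant polynomial in $r$ with positive coefficients, and it equals $D/n$ at $r=n$. This proves (19) for $r<n$. For $r=n$, it follows from $\dim U<D$.

**Step 2: An invariant.** Set $M_0=\binom{nq+n}n$ and $M=DnM_0$. Choose real points $z^1,\dots,z^M$ such that no nonzero polynomial of degree at most $nq$ vanishes at $M_0$ of them. Generic points have this property, since it amounts to the nonvanishing of finitely many Vandermonde determinants.

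For $U$ as in Step 1, some $r\times r$ minor of $J(z)|_U$ is a nonzero polynomial of degree at most $nq$. Using (19), we find

$$
D\sum_j\dim J(z^j)U\ge Dr(M-M_0)\ge(Dr-1)M\ge nM\dim U.
$$

For $U=0$ and $U=\mathbb C^D$, condition (3) holds with equality. Theorem 1.2 thus provides a polynomial $\Phi$ for which

$$
Q(z^1,\dots,z^M)=\Phi\big(J(z^1),\dots,J(z^M)\big)
$$

is not identically zero. Set $\theta=D/(nM)$ and $\nu=1/(\omega nM)$.

**Step 3: Verification of (14).** We compare $\Phi$ with the Brascamp–Lieb constant, following [12,19]. For a tuple $J$ of surjective matrices and for $A_j\succ0$, set

$$
G=\theta\sum_jJ_j^\top A_jJ_j,\qquad\tilde J_j=A_j^{1/2}J_jG^{-1/2}.
$$

The matrix $\theta\sum_j\tilde J_j^\top\tilde J_j$ is the identity, so that $|\Phi(\tilde J)|\le C$. By (4), this means

$$
|\Phi(J)|^{2\nu}\le C\,\frac{\det G}{\prod_j(\det A_j)^\theta}.
$$

Formula (2) now gives $|\Phi(J)|^\nu\le C/\mathrm{BL}(J)$. Applying this to the differentials (11) and using (4) once more, we obtain

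$$
|Q(Z^1,\dots,Z^M)|^\nu\le C/\mathrm{BL}(\mathrm dZ^1,\dots,\mathrm dZ^M).
$$

Thus (14) follows from Theorem 1.1.

**Step 4: The degrees of $Q$.** Let the diagonal matrix $E$ multiply the $l$-th coordinate by $\tau\ne0$. Then $J(Ez)=E^{-1}J(z)\operatorname{diag}(\tau^{\alpha_l})$. By symmetry, $n\sum_{\alpha\in I}\alpha_l=D+\Gamma$. Equation (4) shows that $Q$ is homogeneous in the $l$-th coordinates of the points, with degree

$$
e_l=\omega M(D+\Gamma)-\omega MD=\omega M\Gamma.
$$

Hence $\theta M=D/n$ and $\nu e=\Gamma/n$, and Lemma 4.2 yields (18). ∎

The second polynomial gives an inequality that is uniform in the degree.

**Lemma 4.4.** *There is a constant $C$ such that, for all integers $k,m\ge1$,*

$$
s_k\le B_k/m^n+Cm\,(s_{k-1}+1). \tag{20}
$$

*Proof.* Set $M=m^n$. By tensor-product Hermite interpolation, polynomials of degree less than $2m$ in each variable can take arbitrary gradients on an $m\times\dots\times m$ grid. We can therefore select a set $I$ of $nM$ of their monomials, including the linear ones, such that

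$$
Q(z^1,\dots,z^M)=\det\begin{pmatrix}J(z^1)\\ \vdots\\ J(z^M)\end{pmatrix}
$$

is not identically zero. This polynomial has integer coefficients and degree at most $2n^2mM$.

The map $a_I\mapsto(Z^1,\dots,Z^M)$ is injective on the set where $Q(Z^1,\dots,Z^M)\ne0$. Indeed, the $M$ copies of (10) then form a nonsingular linear system for $a_I$. By (11), the Jacobian determinant of this map has modulus

$$
|Q|\,\frac{\prod_{\alpha\in I}w_\alpha}{\prod_j\det H_j}\ge2^{-CmM}|Q|,
$$

where $H_j$ is the Hessian of the $j$-th instance. A change of variables proves (14) with $\theta=\nu=1$ and $C_*=2^{CmM}$. Apply Lemma 4.2 with $\mu=2$, use $|\gamma|\ge1$, and divide by $M$. ∎

### 4.4 Optimality

**Theorem 4.1.** *For every regular analytic consensus problem on a tree with at least two leaves, all sweep protocols for the associated class $\mathcal F$ satisfy the following bounds.*

1. *If the order is at least $\rho>1$, then the price is at least $\beta_n(\rho)$.*
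2. *For fixed $K$, delivering $t$ digits in $K$ sweeps requires $B_K=\Omega(t^{1/(1-\kappa^K)})$ as $t\to\infty$.*

*Both statements of Theorem 3.1 are therefore optimal.*

*Proof.* Use Lemma 4.3 with $q=\lceil\rho\rceil$, for which $\beta_n(\rho)=D-\Gamma/\rho$. Suppose that $B_k\le\beta t_k$ for all large $k$, where $0<\beta<D-\Gamma/\rho$. Then (12) and (18) imply

$$
(D-\beta)s_k\le\mu\Gamma s_{k-1}+C.
$$

For $\mu$ close to one, there is a $\rho'\in(1,\rho)$ with $\mu\Gamma/(D-\beta)\le\rho'$. It follows that $s_k=\mathbf O((\rho')^k)$. By (12), the order is at most $\rho'$, which proves the first statement.

For the second statement, set $B=B_K+1$. We show that $s_k=\mathbf O(B^{1-\kappa^k})$ for $k\le K$. The case $k=0$ is contained in (12). For the induction step, use (20) with $m=\lceil B^{\kappa^{k-1}/(n+1)}\rceil$. Both terms on its right-hand side are then $\mathbf O(B^{1-\kappa^k})$. Finally, (12) gives $t=\mathbf O(B^{1-\kappa^K})$. ∎

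**Remark 4.1.** The proof uses the schedule only through two facts: $u$ and $v$ speak before they listen in each sweep, and another node announces the estimate. It therefore also covers roots that are re-elected in each sweep, as in [1, Algorithm 2], provided that the elections do not depend on the objectives and two fixed nodes of degree one are never elected.

## 5 Application to message lengths

Message sizes are usually quoted in numbers rather than bits. Suppose that $t_k=c\rho^k+\mathbf O(1)$ with $c>0$ and $\rho>1$. We say that a protocol sends *$\ell$ numbers in working precision* if the messages of sweep $k$ have at most $(\ell+o(1))t_k$ bits.

**Corollary 5.1.** *In the setting of Theorem 4.1, the smallest possible $\ell$ is $(1-1/\rho)\beta_n(\rho)$. In particular:*

1. *Quadratic convergence requires exactly $n/2+n(n+1)/8$ numbers per message.*
2. *For $n\ge3$, the largest such order $\rho$ that is possible with $n$ numbers per message is*
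$$
\rho=1+\frac2{\sqrt{2n+3}-1}.
$$

*Proof.* Summing the message lengths gives $B_k\le(\ell+o(1))t_k/(1-1/\rho)$. The general formula thus follows from Theorems 3.1 and 4.1. It is increasing in $\rho$. For $\xi=1-1/\rho\le1/2$, it equals $n\xi+\frac{n(n+1)}2\xi^2$. Setting $\xi=1/2$ gives the first statement, and equating this expression to $n$ gives the second. ∎

Sending a gradient and a Hessian in working precision, as in the second order method of [1], is thus within a factor of four of the optimum. On the other hand, the space occupied by a single gradient supports the order $1+\Theta(n^{-1/2})$. For comparison, the classical multipoint secant method has the order given by $\rho^{n+1}=\rho^n+1$, which is $1+\Theta((\log n)/n)$ [20].

**Example 5.1.** In the power network model of [1], each line couples the voltage magnitudes and phases at its two ends, so that $n=4$. Near a regular minimizer with nonzero voltages and line currents, the objectives are analytic and Theorem 3.1 applies. Quadratic convergence is obtained with $9$ bits per digit. This corresponds to $4.5$ numbers per message, whereas a gradient and a Hessian comprise $14$. One, two, and three sweeps deliver $t$ digits with $\mathbf O(t^5)$, $\mathbf O(t^{25/9})$, and $\mathbf O(t^{125/61})$ bits, respectively. By Theorem 4.1, no better guarantee holds for all problems with $n=4$, although a particular coupling structure may admit one.

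## 6 Conclusions

This paper has determined the worst-case bit cost of every convergence order $\rho>1$ for sweep protocols, including its leading constant. It has also determined, up to constant factors, the cost of a prescribed accuracy for every fixed number of sweeps. Theorems 3.1 and 4.1 show that rounded Taylor models are an optimal message format in both regimes.

The results are local and asymptotic in the accuracy, with the tree and the dimension held fixed. The lower bounds cover all rooted trees except a chain that is rooted at one of its ends.

## Appendix A: Proof of Lemma 3.1

Let $w^0(p)=(x^0(p),\lambda^0(p))$ be the primal-dual solution of (6), and let $\mathcal K$ be its KKT matrix at $p_i^\star$. Let $L_0\ge1$ bound $\|\mathcal K^{-1}\|$, all norms $\|S_{i,j}\|$, and the Lipschitz constant of $w^0$. Denote the KKT residual of (7) by $\Psi(w,p)$, and consider the convex set

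$$
X=\{w=(x,\lambda):\|x-x_i^\star\|\le10L_0r\}.
$$

If $L\ge20L_0^2$, then $\|S_{i,j}x-p_j^\star\|\le Lr/2$ on $X$. At these points, Cauchy's estimates give

$$
\|\nabla^2W_j-\nabla^2V_j\|\le\frac{2\delta'}{Lr}\le\frac2{L^2}.
$$

The Jacobian of $\Psi$ with respect to $w$ does not depend on $\lambda$, and $r\le L^{-2}$. For large $L$, it therefore differs from $\mathcal K$ by at most $1/(2L_0)$ on $X$. The map $w\mapsto w-\mathcal K^{-1}\Psi(w,p)$ is then Lipschitz continuous with constant $1/2$, so that $\Psi(\cdot,p)$ has at most one zero in $X$.

Next, $\|\Psi(w^0(p),p)\|\le NL_0\delta'$. If $L\ge2NL_0^2$, the closed ball of radius $2NL_0^2\delta'\le\min\{r,L\delta'\}$ around $w^0(p)$ lies in $X$ and is mapped into itself. It thus contains a zero $(x(p),\lambda(p))$. As a uniform limit of fixed-point iterates, this zero is holomorphic in $p$ and real for real $p$.

We have $\|x(p)-y_i\|\le3L_0r$, whereas the primal part of any KKT point outside $X$ has distance at least $9L_0r$ from $y_i$. Hence $x(p)$ is the selected solution. Both estimates follow from its distance to $w^0(p)$, together with $\nabla\Omega_i=-\lambda$ and $\nabla V_i=-\lambda^0$. At the root, the same argument applies without $p$ and $\lambda$. ∎
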